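# HOW FAR THE OPTIMAL INTEGER COMPUTING BUDGET ALLOCATION LIES FROM ITS CONTINUOUS APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the distance between the continuous max–min approximation to the optimal computing budget allocation and the exact integer optimum, as the budget $T$ grows. Consider $k\ge3$ nondegenerate jointly normal designs whose covariances with the best design are nonnegative and differ from half its variance. For almost all means there are two cases. If the approximation gives the best design and some design correlated with it equal sample sizes, the distance is bounded. Otherwise it is $T^{(k-2)/(2k-2)+o(1)}$ along a set of budgets of density one. A correlated example attains the largest possible order, $\sqrt T$. For two independent Bernoulli designs and almost all means, the corresponding distance is $T^{1/3+o(1)}$.

## 1 INTRODUCTION

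In optimal computing budget allocation (OCBA), $T$ simulation replications are divided among $k$ designs so as to maximize the probability of correct selection (Chen et al. 2000). Fu et al. (2004) treat correlated normal designs by replacing this objective with a max–min approximation and regarding the sample sizes as continuous. Their Section 7 announces two further results. One extends the approximation to non-Gaussian outputs. The other states that, for Gaussian outputs and under mild assumptions, the approximate and exact allocations differ by at most a constant independent of $T$. The details are deferred to a manuscript that we have not seen.

This work determines how far the constant bound extends. We recover it for real sample sizes when the variances of the estimated differences are smooth at the approximate solution. For almost all such instances with $k\ge3$, under the covariance conditions in the abstract, it fails for integer sample sizes. We prove upper and lower bounds with the matching exponent $(k-2)/(2k-2)$, the lower bound holding on a set of budgets of density one. For the ten-design equal variance example of Fu et al. (2004), the exponent is $4/9$ at zero correlation, whereas the distance is bounded at correlations $0.2$ and $0.9$. With Bernoulli outputs the constant bound already fails for two designs.

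The lower bound also limits what a better continuous approximation can achieve. On the same normal instances, the ratio of the integer optimal error probability to the real optimal one tends to one. Yet rounding even the exact real optimum loses a constant factor, outside an arbitrarily small proportion of budgets. The exponential decay rate is unaffected.

Glynn and Juneja (2004) derived rate-optimal proportions for independent designs, and Fu et al. (2007) developed the correlated case. Li and Gao (2022) analyze the convergence of sequential OCBA algorithms. The closest refinement of the objective is that of Shi, Peng, and Tuffin (2024), who expand the error probability in the manner of Bahadur and Rao (1960) and optimize the expansion over real proportions. Our Section 4 is a leading-order calculation of that kind. To our knowledge, the integer results of Sections 5–7 are new.

## 2 PROBLEM SETTING

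Until Section 7, let $k\ge3$. The output vectors of successive replications are i.i.d. normal, with means $\mu_1,\dots,\mu_k$ and positive definite covariance matrix $[C_{jl}]$, where $C_{jj}=\sigma_j^2$. The index $i$ ranges over $2,\dots,k$. We assume throughout that
$$\Delta_i=\mu_1-\mu_i>0,\qquad C_{1i}\ge0 .$$
The sample average $\bar J_j$ uses the first $N_j$ replications, and $N_1+\dots+N_k=T$. The averages are normal with the positive definite covariance matrix $[C_{jl}/\max(N_j,N_l)]$. This formula defines the error probability
$$P(N)=\Pr(\bar J_i\ge\bar J_1\text{ for some }i)$$
for positive real $N$ as well. Let $P_{\mathbb R}$ and $P_{\mathbb Z}$ be its infima over real and over integer allocations of $T$.

Put $\delta_i=\Delta_i^2/2$ and
$$v_i(N)=\frac{\sigma_1^2}{N_1}+\frac{\sigma_i^2}{N_i}-\frac{2C_{1i}}{\max(N_1,N_i)},\qquad g_i=\frac{\delta_i}{v_i},\qquad g=\min_i g_i .$$
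In the notation of Fu et al. (2004), $g_i=d_i^2/2$, so their approximate problem is to maximize $g$. Since $g$ is homogeneous of degree one, the solution is $T\alpha$ for a probability vector $\alpha$, shown below to be unique. Set $G=g(\alpha)$. Let $N^*(T)$ be any optimal integer allocation, and define
$$D(T)=|N^*(T)-T\alpha|,$$
where $|\cdot|$ is the maximum norm.

An instance is **tied** if $\alpha_i=\alpha_1$ for some $i$ with $C_{1i}>0$, and **smooth** otherwise. Every instance with independent designs is smooth.

Positive constants $c,K$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the instance and on fixed parameters, but not on $T$. "Most $T$" means all $T$ outside a set of natural density zero. We write $\|t\|$ for the distance from $t$ to the nearest integer.

## 3 THE APPROXIMATE SOLUTION

We first reduce the approximate problem to one variable, in the spirit of Fu et al. (2007). Let $n_i(x)$ be the least $N_i$ for which $v_i\le\delta_i$ when $N_1=x$. Define $V_i=\sigma_1^2+\sigma_i^2-2C_{1i}>0$, the breakpoint $x_i=V_i/\delta_i$, and
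$$(a_i,b_i)=\begin{cases}(\sigma_1^2-2C_{1i},\ \sigma_i^2),&x\ge x_i,\\ (\sigma_1^2,\ \sigma_i^2-2C_{1i}),&x<x_i.\end{cases}$$
Considering $N_i\le x$ and $N_i>x$ separately gives
$$n_i(x)=\frac{b_ix}{\delta_ix-a_i}\tag{1}$$
if $b_i>0$ and $\delta_ix>a_i$, and $n_i(x)=\infty$ otherwise. Also, $n_i(x)=x$ exactly when $x=x_i$.

If $\sigma_i^2>2C_{1i}$, then $n_i$ is finite and continuous on $(\sigma_1^2/\delta_i,\infty)$, with a pole at the left end. Otherwise it is finite and continuous on $[x_i,\infty)$. Thus
$$F(x)=x+\sum_i n_i(x)$$
is finite on a half-line and has compact sublevel sets.

For an allocation $N$, put $x=N_1/g(N)$. By homogeneity, $e_i=N_i/g(N)-n_i(x)\ge0$, and
$$T/g(N)=F(x)+\sum_i e_i.\tag{2}$$
Conversely, the vector $(x,n_2(x),\dots,n_k(x))$ has total $F(x)$ and every $g_i$ equal to one. Hence $G=1/\min F$, and
$$\alpha=G\,(x^*,n_2(x^*),\dots,n_k(x^*)),\qquad g_i(\alpha)=G,$$
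where $x^*$ minimizes $F$.

Away from the breakpoints, $n_i'=-\omega_i$, where $\omega_i=(a_i/b_i)(n_i/x)^2$. Therefore
$$F'=1-\sum_i\omega_i,\qquad F''=2\sum_i\left(\frac{\omega_i}{x}+\frac{\omega_i^2}{n_i}\right).\tag{3}$$
At a breakpoint these formulas hold on each side on which $F$ is finite. Whenever a one-sided derivative vanishes, the corresponding second derivative is at least $2/x>0$.

**Lemma 1** *Any local minimizer of $F$ is its unique global minimizer.*

*Proof.* At a breakpoint $x_i$ interior to the domain, $n_i'$ jumps by
$$\frac{2C_{1i}V_i}{\sigma_i^2(\sigma_i^2-2C_{1i})}\ge0 .$$
At an interior local maximum of $F$, both one-sided derivatives would therefore vanish, which (3) rules out. If $x$ were a local minimizer and $F(x')\le F(x)$ for some $x'\ne x$, there would be a local maximum strictly between them. ∎

Call an instance **sharp** if no one-sided derivative of $F$ vanishes at $x^*$. In a smooth instance $F$ is smooth near $x^*$, so $F'(x^*)=0$ and the instance is not sharp. From now on, $a_i,b_i,\omega_i$ in a smooth instance denote the values at $x^*$. Thus $\sum_i\omega_i=1$, which is equation (38) of Fu et al. (2004).

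For a smooth instance define
$$p_i=\alpha_i+\omega_i\alpha_1,\qquad s=N_1-\alpha_1T,\qquad y_i=N_i+\omega_iN_1-p_iT.\tag{4}$$
Then $\sum_ip_i=1$, $\sum_iy_i=0$, and $N_i-\alpha_iT=y_i-\omega_is$. Since $v_i(\alpha)=b_ip_i/\alpha_i^2$, every $p_i$ is positive.

**Lemma 2** *Suppose $P(N)=O(P(T\alpha))$ as $T\to\infty$. Then $|N-T\alpha|=O(\sqrt T)$. In a sharp instance $|N-T\alpha|=O(1)$, and in a smooth instance $|y|=O(1)$. The hypothesis holds for $N^*(T)$.*

*Proof.* Let $\bar\Phi$ be the standard normal tail. The union bound gives
$$\bar\Phi\big(\sqrt{2g(N)}\big)\le P(N)\le(k-1)\bar\Phi\big(\sqrt{2g(N)}\big),$$
so $P(N)\asymp(1+g(N))^{-1/2}e^{-g(N)}$. Since $g(N)\le TG$, the hypothesis is equivalent to $g(N)=TG-O(1)$. This holds for a rounding of $T\alpha$, because $g$ is homogeneous and Lipschitz near $\alpha$. The hypothesis therefore holds for $N^*(T)$.

By (2), $F(x)-F(x^*)$ and all the $e_i$ are $O(1/T)$. Uniqueness and compactness give $x\to x^*$. By (3), $F$ grows at least quadratically away from $x^*$, and at least linearly in a sharp instance. Hence $|x-x^*|$ is $O(T^{-1/2})$, and $O(1/T)$ in a sharp instance. Moreover,
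$$N=TG\,(x,n_2(x),\dots,n_k(x))+O(1),$$
which proves the first two claims. In a smooth instance, substituting $n_i(x)=n_i(x^*)-\omega_i(x-x^*)+O(1/T)$ proves the third. ∎

## 4 SOLUTION FOR REAL SAMPLE SIZES

Consider a smooth instance and allocations with $s=O(\sqrt T)$ and $y=O(1)$. For large $T$,
$$v_i(N)=\frac{b_i}{\alpha_i^2}\left(\frac{\omega_i\alpha_1^2}{\alpha_1T+s}+\frac{\alpha_i^2}{\alpha_iT+y_i-\omega_is}\right).$$
Expanding both fractions to second order gives
$$\frac{Tv_i(N)}{v_i(\alpha)}=1-\frac{y_i}{p_iT}+\frac{\omega_is^2}{\alpha_1\alpha_iT^2}+O\!\left(\frac{1+|s|}{T^2}\right).$$
With $\kappa_i=G\omega_i/(\alpha_1\alpha_i)$, it follows that
$$g_i(N)=TG+\frac{Gy_i}{p_i}-\kappa_i\frac{s^2}{T}+O\!\left(\frac{1+|s|}{T}\right).$$

By positive definiteness and continuity at $\alpha$, the correlations between distinct differences $\bar J_1-\bar J_i$ are at most some $r\in(0,1)$. Adding two standardized differences shows that two given comparisons both fail with probability at most $\exp(-2g(N)/(1+r))$. This is exponentially smaller than $e^{-TG}$. The Bonferroni inequalities and the estimate $\bar\Phi(\sqrt{2u})=(4\pi u)^{-1/2}e^{-u}(1+O(1/u))$ now yield
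$$P(N)=\frac{e^{-TG}}{\sqrt{4\pi TG}}\left[\Psi\!\left(y,\frac{s^2}{T}\right)+O\!\left(\frac{1+|s|}{T}\right)\right],\qquad \Psi(y,t)=\sum_i e^{-Gy_i/p_i+\kappa_it}.\tag{5}$$

Let $H=-\sum_ip_i\ln p_i$ and $y_i^\circ=-p_i(H+\ln p_i)/G$, so that $\sum_iy_i^\circ=0$. Define
$$E(N)=s^2/T+|y-y^\circ|^2 .$$

**Lemma 3** *In a smooth instance, uniformly for $s=O(\sqrt T)$ and $y=O(1)$,*
$$cE(N)-K/T\ \le\ P(N)/P_{\mathbb R}-1\ \le\ KE(N)+K/T .$$

*Proof.* Put $z_i=-G(y_i-y_i^\circ)/p_i+\kappa_it$. Then $e^{-H}\Psi=\sum_ip_ie^{z_i}$ and $\sum_ip_iz_i=\bar\kappa t$, where
$$\bar\kappa=\sum_ip_i\kappa_i=G\left(\frac1{\alpha_1}+\sum_i\frac{\omega_i^2}{\alpha_i}\right)>0 .$$
On bounded sets with $t\ge0$, therefore,
$$e^{-H}\Psi-1=\bar\kappa t+\sum_ip_i(e^{z_i}-1-z_i)\asymp t+|z|^2\asymp t+|y-y^\circ|^2 .$$
The error in (5) is at most an arbitrarily small multiple of $s^2/T$ plus $O(1/T)$. This proves the inequalities with $P_0=e^{H-TG}/\sqrt{4\pi TG}$ in place of $P_{\mathbb R}$.

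The real allocation with $s=0$ and $y=y^\circ$ has error probability $P_0(1+O(1/T))$. By Lemma 2, every better allocation lies in a range where the inequalities apply. Hence $P_{\mathbb R}=P_0(1+O(1/T))$. ∎

**Remark.** A real optimum has $E=O(1/T)$, so it lies within $O(1)$ of $T\alpha$. This recovers the bound announced by Fu et al. (2004), for smooth instances and real sample sizes.

## 5 SOLUTION FOR INTEGER SAMPLE SIZES

By (4), an integer allocation can bring $y$ close to $y^\circ$ only through the fractional parts of the numbers $\omega_iN_1$. Allowing a larger $|s|$ gives more choices of $N_1$, at the cost $s^2/T$. We now bound this trade-off from both sides.

Put $d=k-2$ and $\|m\omega\|=\max_{2\le i\le k-1}\|m\omega_i\|$. Call a smooth instance **typical** if $\alpha_1$ is irrational and
$$\inf_{m\ge1}m^{1+\nu}\|m\omega\|^d>0\qquad\text{for every }\nu>0,\tag{6}$$
where $m$ ranges over the integers. In the next two lemmas the instance is typical and $\nu>0$ is fixed. The first is a classical transference argument (see Cassels 1957, Chapter V).

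**Lemma 4** *For every integer $T$ and every $Q\ge1$, some integer vector with total $T$ satisfies $|s|\le KQ^{1+\nu}$ and $|y-y^\circ|\le KQ^{\nu-1/d}$, with $K$ independent of $T$ and $Q$.*

*Proof.* The vectors
$$(N_1,\ N_2+\omega_2N_1,\ \dots,\ N_{k-1}+\omega_{k-1}N_1),\qquad N_j\in\mathbb Z,$$
form a lattice of determinant one in $\mathbb R^{d+1}$. Let $\lambda=cQ^{-(1+\nu)/d}$ with $c<1$ small. By (6), the box $B=[-Q,Q]\times[-\lambda,\lambda]^d$ contains no nonzero lattice point, so all its successive minima are at least one. By Minkowski's second theorem, their product is at most $2^{d+1}/\operatorname{vol}B=c^{-d}Q^\nu$. Hence $c^{-d}Q^\nu B$ contains $d+1$ linearly independent lattice vectors.

Express $(\alpha_1T,\ p_2T+y_2^\circ,\dots,p_{k-1}T+y_{k-1}^\circ)$ in terms of these vectors and round the coefficients. The error lies in $(d+1)c^{-d}Q^\nu B$. The budget determines $N_k$, and the bound on $y_k$ follows from $\sum_i(y_i-y_i^\circ)=0$. ∎

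**Lemma 5** *For each $\eta\in(0,1)$ there is $c_\eta>0$ such that the following holds for all large $M$, all $1\le L\le\sqrt M$, and all $\lambda>0$. If at least $\eta M$ budgets in $[M,2M)$ admit an integer allocation with $|s|\le L$ and $|y-y^\circ|\le\lambda$, then*
$$L^{1+\nu}\lambda^d\ge c_\eta .$$

*Proof.* Let $S$ contain one such allocation for each of these budgets. Regard $T$, $s$, and $y$ as linear functions on $\mathbb R^k$. Every $u\in S-S$ satisfies $|s(u)|\le2L$ and $|y(u)|\le2\lambda$.

Some $u\in S-S$ has $1\le T(u)\le2/\eta$. Since $\alpha_1$ is irrational,
$$\frac{|s(u)|}{T(u)}\ge\tau:=\min_{q\in\mathbb Z,\ 1\le q\le2/\eta}\frac{\|q\alpha_1\|}{q}>0 .$$
Let $w$ be the largest positive real multiple of $u$ in the finite set $S-S$. It has the same ratio $|s|/T$, so $0<T(w)\le2L/\tau$.

Put $J=\lceil3/\eta\rceil$. The integer vectors
$$N+2jw,\qquad N\in S,\quad j=0,\dots,J-1,$$
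are distinct, because a coincidence would contradict the choice of $w$. There are at least $3M$ of them. Their totals lie in $[M,\ 2M+4JL/\tau]$, which contains fewer than $3M$ integers when $M$ is large. Two of the vectors thus have the same total. Their difference $z$ is a nonzero integer vector with
$$T(z)=0,\qquad |z_1|\le4JL,\qquad |z_i+\omega_iz_1|\le4J\lambda .$$
If $z_1=0$, then $\lambda\ge1/(4J)$ and the claim follows. Otherwise apply (6) with $m=|z_1|$. ∎

Suppose $0<\theta<1/2$ and $\gamma>\theta/d$. Apply Lemma 5 on dyadic blocks, with $L=(2M)^\theta$, $\lambda=M^{-\gamma}$, and $\nu$ so small that $L^{1+\nu}\lambda^d\to0$. Since $\eta$ is arbitrary, for most $T$ every integer allocation satisfies
$$|s|\le T^\theta\quad\Longrightarrow\quad|y-y^\circ|>T^{-\gamma}.\tag{7}$$

**Theorem 1** *Consider a typical instance. Let $\beta=(k-2)/(2k-2)$ and $\varepsilon>0$. In (i)–(iii), the upper bound holds for all large $T$ and the lower bound for most $T$.*

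*(i) $T^{\beta-\varepsilon}\le D(T)\le T^{\beta+\varepsilon}$.*

*(ii) $T^{-1/(k-1)-\varepsilon}\le P_{\mathbb Z}/P_{\mathbb R}-1\le T^{-1/(k-1)+\varepsilon}$.*

*(iii) Fix $0<\theta<\beta$, and let $P_\theta$ be the least error probability of an integer allocation within $T^\theta$ of $T\alpha$. Then*
$$T^{-2\theta/(k-2)-\varepsilon}\le P_\theta/P_{\mathbb Z}-1\le T^{-2\theta/(k-2)+\varepsilon}.$$

*(iv) For every $L\ge1$ and $\eta\in(0,1)$ there is $c>0$ such that, outside a set of budgets of upper density at most $\eta$, every integer allocation within $L$ of $T\alpha$ has $P(N)\ge(1+c)P_{\mathbb Z}$.*

*Proof.* We may assume $\varepsilon$ is small. Note that $2\beta-1=-2\beta/d=-1/(k-1)$.

Take $Q=T^\beta$ and $\nu$ small in Lemma 4. The resulting vector has $s=o(\sqrt T)$ and $y=O(1)$, so it is positive for large $T$. It also has $E=O(T^{\nu-1/(k-1)})$. Lemma 3 gives the upper bound in (ii). By Lemmas 2 and 3, $E(N^*)$ obeys the same estimate, so at $N^*$
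$$|s|=O(T^{\beta+\nu/2}),\qquad |y-y^\circ|=O(T^{-\beta/d+\nu/2}).\tag{8}$$
Since $|s|\le D(T)\le K(1+|s|)$, this proves the upper bound in (i).

For the lower bound in (i), use (7) with $\theta=\beta-\varepsilon$ and $\theta/d<\gamma<\beta/d$. For small $\nu$, (8) contradicts the conclusion of (7) at $N^*$. Hence $|s|>T^{\beta-\varepsilon}$ for most $T$.

If the lower bound in (ii) fails at $T$, then Lemma 3 gives $D(T)=O(T^{\beta-\varepsilon/2})$. By (i), such budgets have density zero.

For (iii), take $Q=T^{\theta/(1+2\nu)}$ in Lemma 4. For small $\nu$ and large $T$, this gives an allocation within $T^\theta$ of $T\alpha$ with $E\le T^{2\theta-1}+KQ^{2\nu-2/d}$. Since $2\theta-1<-2\theta/d$, Lemma 3 yields the upper bound.

For the lower bound in (iii), it suffices to consider allocations with $P(N)\le2P_{\mathbb Z}$, to which Lemmas 2 and 3 apply. Choose $\gamma\in(\theta/d,\beta/d)$ close to $\theta/d$. For most $T$, (7) gives $P(N)/P_{\mathbb R}-1\ge cT^{-2\gamma}$, whereas $P_{\mathbb Z}/P_{\mathbb R}-1=o(T^{-2\gamma})$ by (ii).

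For (iv), choose a constant $\lambda$ with $L^{1+\nu}\lambda^d<c_{\eta/2}$. By Lemma 5 on dyadic blocks, the budgets admitting an integer allocation with $|s|\le L$ and $|y-y^\circ|\le\lambda$ have upper density at most $\eta$. At every other budget, each integer allocation within $L$ of $T\alpha$ has $E\ge\lambda^2$. Apply Lemma 3 and (ii). ∎

**Remark.** The real optimum is within $O(1)$ of $T\alpha$. Part (iv) therefore applies to every rounding of the exact real optimum, even when followed by a search of bounded radius.

### 5.1 Almost All Means

**Theorem 2** *Fix a positive definite covariance matrix with $C_{1i}\ge0$ and $C_{1i}\ne\sigma_1^2/2$ for all $i$. For Lebesgue almost every $(\Delta_2,\dots,\Delta_k)\in(0,\infty)^{k-1}$, either the instance is tied and $D(T)=O(1)$, or it is typical and Theorem 1 applies. For independent designs, the second case holds almost everywhere.*

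*Proof.* Sharp instances are tied and have $D(T)=O(1)$ by Lemma 2. It suffices to show that almost every instance that is not sharp is typical.

In such an instance, use the coefficients $(a_i,b_i)$ from a side of $x^*$ on which the derivative vanishes. There are finitely many possible choices of these coefficients, and all have $b_i>0$ and $a_i\ne0$. Fix one. The vector $\omega$ lies in the $d$-dimensional convex set
$$\Omega=\Big\{\omega:\ \sum_i\omega_i=1,\ a_i\omega_i>0\text{ for all }i\Big\},$$
and (1) gives
$$r_i:=\frac{\alpha_i}{\alpha_1}=\sqrt{\frac{b_i\omega_i}{a_i}},\qquad \delta_i=\frac{a_i+b_i/r_i}{x^*}.$$
Thus $\delta$ is the image of $(x^*,\omega)$ under a smooth map between spaces of dimension $k-1$. Such a map sends null sets to null sets. It remains to check that three subsets of $\Omega$ are null.

- The set where some $r_i=1$ lies in finitely many hyperplanes.
- The set where $1/\alpha_1=1+\sum_ir_i$ is rational is a countable union of level sets of a strictly concave function. Each level set meets any line in at most two points.
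- The set where (6) fails is null by the Borel–Cantelli lemma, since $\|m\omega\|^d\le m^{-1-\nu}$ holds on measure at most $2^dm^{-1-\nu}$ in each unit cube.

Outside these sets the instance is smooth and typical. ∎

## 6 EXAMPLES

### 6.1 Equal Variance Example

The first test problem of Fu et al. (2004) has ten designs, with means $\mu_j=10-j$, variance $36$, and common correlation $\rho$.

**Theorem 3** *For $0.05\le\rho<1$ this instance has $D(T)=O(1)$. For $\rho=0$ it is typical, so Theorem 1 holds with $\beta=4/9$.*

*Proof.* Let $\rho\ge0.05$. At the largest breakpoint $x_2$, (1) and (3) give
$$F'(x_2+)=1-(1-2\rho)\sum_{j=1}^9\big(1+2(1-\rho)(j^2-1)\big)^{-2}.$$
If $\rho\ge1/2$, this is positive and $F=\infty$ to the left of $x_2$. If $\rho<1/2$, the sum is at most $\sum_jj^{-4}<1.1$, so again $F'(x_2+)>0$, while $F'(x_2-)<1-1/(1-2\rho)<0$. By Lemma 1, $x^*=x_2$ and the instance is sharp. Lemma 2 gives the first claim.

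Now let $\rho=0$ and $\xi=x^*/72$. Then
$$\frac{\alpha_{j+1}}{\alpha_1}=\frac1{j^2\xi-1},\qquad \omega_{j+1}=\frac1{(1-j^2\xi)^2},\qquad \sum_{j=1}^9\frac1{(1-j^2\xi)^2}=1.\tag{9}$$
So $\xi$ is a root of the integer polynomial
$$R(X)=\prod_{j=1}^9(1-j^2X)^2\left[\sum_{j=1}^9(1-j^2X)^{-2}-1\right],$$
whose leading coefficient is prime to $19$. Modulo $19$, the numbers $\zeta_j=j^2$ are the nine ninth roots of unity. Hence
$$\prod_j(1-\zeta_jX)=1-X^9,\qquad \sum_j(1-\zeta_jX)^{-2}=\frac{9(1+8X^9)}{(1-X^9)^2},$$
the second identity following by expansion in powers of $X$. Therefore
$$R(X)\equiv-(X^9-2)(X^9+4)\pmod{19}.$$
A binomial $X^9-w$ is irreducible over a field in which $w$ is not a cube (Lang 2002, Chapter VI, Theorem 9.1). The nonzero cubes modulo $19$ are $\pm1,\pm7,\pm8$, so both factors are irreducible.

The primitive minimal polynomial of $\xi$ is thus divisible modulo $19$ by $X^9-w$ for some $w\in\{2,-4\}$. In particular, $\xi$ has degree at least nine. By Gauss's lemma, every integer polynomial vanishing at $\xi$ vanishes in the field $\mathbb F_{19}[X]/(X^9-w)$.

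In this field, $(1-\zeta_jX)^{-1}=(1-w)^{-1}\sum_{m=0}^8\zeta_j^mX^m$. Squaring gives
$$(1-\zeta_jX)^{-2}=(1-w)^{-2}\sum_{m=0}^8\big[m+1+w(8-m)\big]\zeta_j^mX^m .$$
The bracket is $17-m$ or $5m-31$, and neither vanishes modulo $19$ for $0\le m\le8$.

Suppose $\sum_jc_j\omega_{j+1}=0$ for integers $c_j$ with greatest common divisor one. Clearing denominators and passing to the field gives $\sum_jc_j\zeta_j^m\equiv0$ for $m=0,\dots,8$. The Vandermonde matrix is invertible, so $19$ divides every $c_j$, a contradiction. Since $\sum_i\omega_i=1$, the numbers $1,\omega_2,\dots,\omega_9$ are linearly independent over $\mathbb Q$.

Schmidt (1970) proved that if $1,t_1,\dots,t_d$ are real algebraic numbers linearly independent over $\mathbb Q$, and $\nu>0$, then $m^{1+\nu}\prod_j\|mt_j\|<1$ for only finitely many positive integers $m$. This gives (6).

Finally, suppose $\alpha_1$ were rational. Then $\xi$ and all its conjugates would solve $\sum_j(j^2X-1)^{-1}=q$ for one rational $q$. Taking imaginary parts shows that every solution is real. But the conjugates also solve the last equation in (9), which has at most two real solutions: its left side is strictly monotone on $(-\infty,0)$ and on $(2,\infty)$, and exceeds one wherever it is defined on $[0,2]$. This contradicts $\deg\xi\ge9$. ∎

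### 6.2 A Worst Case with Three Designs

Lemma 2 gives $D(T)=O(\sqrt T)$ for every instance of Section 2. This order can be attained, but only with correlation.

**Theorem 4** *(i) Let*
$$[C_{jl}]=\begin{pmatrix}18&17&0\\17&18&0\\0&0&3\end{pmatrix},\qquad \Delta_2=18,\qquad \Delta_3=18\sqrt3 .$$
*There is $c>0$ such that, for all large $T\equiv5\pmod9$, every integer allocation within $c\sqrt T$ of $T\alpha$ has $P(N)>\tfrac54P_{\mathbb Z}$. In particular, $D(T)\asymp\sqrt T$ along these budgets.*

*(ii) Every instance with independent designs has $D(T)=o(\sqrt T)$.*

*Proof.* (i) At $x=4/81$, (1) gives $n_2=3x/4$, $n_3=x/2$, and $(\omega_2,\omega_3)=(-1/2,3/2)$. By (3) and Lemma 1, this point is $x^*$. The instance is smooth, with $\alpha=(4,3,2)/9$, $G=9$, and $(p_2,p_3)=(1,8)/9$. Writing $y=y_2=-y_3$, we have
$$y=N_2-\frac{N_1}2-\frac T9,\qquad \Psi(y,t)=e^{-81y-243t/8}+e^{81y/8+2187t/16}.$$

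For $T\equiv5\pmod9$, integer allocations have $y\in-\frac1{18}+\frac12\mathbb Z$. Thus $y\le-1/18$ or $y\ge4/9$, and in both cases
$$\Psi(y,t)\ge e^{9/2-243t/8}.\tag{10}$$
On the other hand, $y=-1/18$ is possible for every odd $N_1$. Taking $s=\sqrt{T/33}+O(1)$ gives $\Psi\to2e^{315/88}$.

An allocation with $P(N)\le\frac54P_{\mathbb Z}$ obeys (5), by Lemma 2. If it also had $|s|\le c\sqrt T$, then (10) would give
$$P(N)/P_{\mathbb Z}\ge\tfrac12e^{81/88-243c^2/8}-o(1).$$
Since $e^{81/88}>5/2$, this is a contradiction for small $c$ and large $T$.

(ii) The instance is smooth and every $\kappa_i$ is positive. Suppose $N^*$ has $|s|\ge c\sqrt T$ along a subsequence, and fix $\varepsilon>0$. The integers $m$ with $\|m\omega\|\le\varepsilon$ have bounded gaps. To see this, cover the multiples of $\omega$ modulo one by finitely many $\varepsilon$-balls centered at multiples $m_j\omega$. For any integer $m'$, one of the integers $m'-m_j$ then qualifies.

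There is therefore an integer vector $u$ with total zero, $u_1=s+O(1)$, and $|y(u)|\le k\varepsilon$. Replacing $N^*$ by $N^*-u$ multiplies term $i$ of $\Psi$ by at most $\exp(Gk\varepsilon/p_i-\kappa_ic^2+o(1))$. For small $\varepsilon$, all these factors are bounded above by a constant less than one. By (5), this contradicts optimality. ∎

**Remark.** Multiplying both gaps in (i) by $\sqrt h$ multiplies the exponents in $\Psi$ by $h$. For suitable $h$, the factor $5/4$ can therefore be replaced by any constant.

## 7 EXTENSION TO BERNOULLI OUTPUTS

Independent Bernoulli designs belong to the non-Gaussian class considered by Fu et al. (2004). We take two of them, with means $1>\mu_1>\mu_2>0$. Notation in this section is independent of Sections 3–6. Let $P(n)=\Pr(\bar J_1\le\bar J_2)$ for the allocation $(n,T-n)$, and let $n^*(T)$ be any minimizer over $1\le n\le T-1$.

Put $\ell_j=\ln(\mu_j/(1-\mu_j))$, $\Lambda=\ell_1-\ell_2$, and $\psi(\ell)=\ln(1+e^\ell)$. For $a\in[0,1]$ define
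$$\ell(a)=a\ell_1+(1-a)\ell_2,\qquad x(a)=\psi'(\ell(a)),\qquad I(a)=a\psi(\ell_1)+(1-a)\psi(\ell_2)-\psi(\ell(a)).$$
The function $I$ is the error exponent of the proportion $a$. Since $I''<0$, it has a unique maximizer $\alpha\in(0,1)$, the rate-optimal proportion of Glynn and Juneja (2004); see also Kaufmann, Cappé, and Garivier (2016). Write $x_0=x(\alpha)$, $a=n/T$, and $s=n-\alpha T$.

**Theorem 5** *For almost every $(\mu_1,\mu_2)$ with $1>\mu_1>\mu_2>0$, we have $|n^*(T)-\alpha T|=T^{1/3+o(1)}$ as $T\to\infty$ through all integers.*

The proof exploits the oscillating prefactor of lattice large deviations, known since Bahadur and Rao (1960). It favors proportions near suitable fractions. A similar preference for rational slopes occurs in the lattice point problem of Marshall and Steinerberger (2018).

*Proof.* **Step 1: arithmetic conditions.** We use two properties:

(A) $\inf_{h\ge1}h^{1+\nu}\|h\alpha\|>0$ for every $\nu>0$.

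(B) For each integer $h\ge1$, $\|hqx_0\|\ge q^{-0.1}$ for all large denominators $q$ of continued fraction convergents of $\alpha$.

These denominators grow at least geometrically. By the Borel–Cantelli lemma and Fubini's theorem, (A) and (B) hold for almost every pair $(\alpha,x_0)$.

To transfer this to the means, write $\ell_1=t+b$ and $\ell_2=t-b$ with $b>0$. Then
$$x_0=\frac{\psi(t+b)-\psi(t-b)}{2b},\qquad \alpha=\frac{\ln(x_0/(1-x_0))-t+b}{2b}$$
are analytic in $(t,b)$. Near $t=0$ we have $x_0=\frac12+tf_1(b)+O(t^2)$ and $\alpha=\frac12+tf_2(b)+O(t^2)$, where
$$f_1=\frac{\tanh(b/2)}{2b},\qquad \frac{f_2}{f_1}=\frac2b-\coth(b/2).$$
The Jacobian is $tf_1^2(f_2/f_1)'+O(t^2)$, which is not identically zero. By analyticity, the map is a local diffeomorphism outside a null set. Hence (A) and (B) hold for almost all means, and we assume them from now on.

**Step 2: the error probability.** Let $S_1,S_2$ be the numbers of successes and $R=S_1+S_2$. Change measure so that both designs have mean $x(a)$. With $\mathbb E$ denoting expectation under the new measure,
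$$P(n)=e^{-TI(a)}\,\mathbb E\big[e^{-\Lambda(aR-S_1)}\mathbf 1\{S_1\le aR\}\big].\tag{11}$$
The expectation is at most one. The event $S_1=\lfloor nx(a)\rfloor$, $S_2=\lfloor(T-n)x(a)\rfloor+1$ shows that it is at least $c/T$, uniformly in $n$. Hence $n^*/T\to\alpha$, and we may restrict $a$ to a neighborhood of $\alpha$.

Given $R=r$, the variable $S_1$ is hypergeometric with mean $ar$. For $r/T$ bounded away from $0$ and $1$, and $0\le j\le T^{1/4}$, Stirling's formula gives
$$\Pr(S_1=\lfloor ar\rfloor-j\mid R=r)=\frac{1+O((1+j)^2/T)}{\sqrt{2\pi Ta(1-a)(r/T)(1-r/T)}}.$$
The other values of $r$ and $j$ contribute less than any power of $T$ to the expectation in (11). Let $\{\cdot\}$ denote the fractional part, and put
$$\phi_0=\int_0^1e^{-\Lambda t}\,dt,\qquad W(n)=\phi_0^{-1}\,\mathbb E\,e^{-\Lambda\{aR\}}-1 .$$
Summing over $j$ and using $\mathbb E|R/T-x(a)|=O(T^{-1/2})$, we obtain
$$P(n)=A(a)\,T^{-1/2}e^{-TI(a)}\big(1+W(n)+O(T^{-1/2})\big),$$
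with $A$ smooth and positive.

Now $e^{-\Lambda}\le1+W\le e^\Lambda$ and $T(I(\alpha)-I(a))\asymp s^2/T$. The optimum therefore has $s=O(\sqrt T)$. In that range, $\ln P(n)$ equals a function of $T$ alone plus $U(n)+O(T^{-1/2})$, where
$$U(n)=T(I(\alpha)-I(a))+\ln(1+W(n)).\tag{12}$$

**Step 3: the gain near $\alpha T$ is small.** The Erdős–Turán inequality (Kuipers and Niederreiter 1974, Chapter 2) states that, for a finitely supported random variable $Y$, an interval $B\subseteq[0,1)$, and $H\ge1$,
$$\big|\Pr(\{Y\}\in B)-|B|\big|\le K\Big(\frac1H+\sum_{1\le h\le H}\frac{|\mathbb Ee^{2\pi\mathrm ihY}|}{h}\Big),\tag{13}$$
with $K$ absolute. Since $R$ is binomial, we also have
$$|\mathbb Ee^{2\pi\mathrm itR}|\le e^{-cT\|t\|^2}.\tag{14}$$

Suppose $|s|\le T^\theta$ with $0<\theta<1$, and let $0<\gamma<(1-\theta)/2$. For small $\nu$, large $T$, and $1\le h\le T^\gamma$, (A) gives
$$\|ha\|\ge cT^{-\gamma(1+\nu)}-T^{\gamma+\theta-1}\ge\tfrac c2T^{-\gamma(1+\nu)},\qquad \gamma(1+\nu)<\tfrac12 .$$
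Apply (13) with $Y=aR$ and $H=T^\gamma$. By (14), its right side is $O(T^{-\gamma})$. Since $e^{-\Lambda t}$ is monotone on $[0,1)$, integrating over its superlevel sets gives
$$W(n)=O(T^{-\gamma}).\tag{15}$$

**Step 4: an allocation with a larger gain.** Fix $0<\varepsilon\le0.02$. Consecutive convergent denominators satisfy $q'<1/\|q\alpha\|$. By (A), for all large $T$ there is therefore a convergent $u/q$ of $\alpha$ with
$$T^{1/3+\varepsilon}\le q\le T^{1/3+2\varepsilon}.$$

As $n$ varies, $r=qn-uT$ runs through a residue class modulo $q$. Consider its first $J=\lfloor q^{0.2}\rfloor$ nonnegative members. For fixed $h$, the average of $e^{2\pi\mathrm ihrx_0}$ over them has modulus at most $1/(2J\|hqx_0\|)$, which tends to zero by (B). By (13), for large $T$ one of them satisfies
$$0\le r\le q^{1.2}\le T^{0.45},\qquad \{rx_0\}\in[0.7,0.9].$$
The corresponding $n$ has $|s|\le T/q^2+r/q\le2T/q^2$, so $s^2/T=o(1/q)$.

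For this $n$, we have $aR=(uR+rR/T)/q$. Also $r|x(a)-x_0|=O(q^{-0.8})$. By Hoeffding's inequality, outside an event of probability $O(e^{-cT^{0.1}})$,
$$rR/T\in\lfloor rx_0\rfloor+[0.65,0.95].$$
In that case $\{aR\}\ge(j+0.65)/q$, where $j\in\{0,\dots,q-1\}$ is the residue of $uR+\lfloor rx_0\rfloor$ modulo $q$. Since $u$ and $q$ are coprime, (14) and Fourier inversion show that $j$ is uniform up to total variation $qe^{-cT/q^2}$. Consequently
$$\mathbb Ee^{-\Lambda\{aR\}}\le\frac1q\sum_{j=0}^{q-1}e^{-\Lambda(j+0.65)/q}+o(1/q)\le e^{-0.15\Lambda/q}\phi_0+o(1/q).$$
The last inequality holds because the midpoint rule underestimates the integral of a convex function. Thus $U(n)\le-c/q$, and optimality gives
$$U(n^*)\le U(n)+O(T^{-1/2})\le-cT^{-1/3-2\varepsilon}.$$

**Step 5: conclusion.** By (12), the optimum satisfies
$$|W(n^*)|\ge c\big(s^2/T+T^{-1/3-2\varepsilon}\big).$$
Let $\theta\in[0,1/2]$ be any limit point of $\ln(1+|s|)/\ln T$ at the optimum. Along the corresponding subsequence, (15) gives $|W(n^*)|\le T^{(\theta-1)/2+o(1)}$. Hence
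$$\frac{\theta-1}2\ge\max\Big(2\theta-1,\ -\frac13-2\varepsilon\Big),$$
that is, $1/3-4\varepsilon\le\theta\le1/3$. Letting $\varepsilon\to0$ completes the proof. ∎

## REFERENCES

Bahadur, R.R., R. Ranga Rao. 1960. On deviations of the sample mean. *Annals of Mathematical Statistics* 31: 1015-1027.

Cassels, J.W.S. 1957. *An Introduction to Diophantine Approximation*. Cambridge: Cambridge University Press.

Chen, C.H., J. Lin, E. Yücesan, S.E. Chick. 2000. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems: Theory and Applications* 10: 251-270.

Fu, M.C., J.Q. Hu, C.H. Chen, X. Xiong. 2004. Optimal computing budget allocation under correlated sampling. In *Proceedings of the 2004 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Fu, M.C., J.Q. Hu, C.H. Chen, X. Xiong. 2007. Simulation allocation for determining the best design in the presence of correlated sampling. *INFORMS Journal on Computing* 19: 101-111.

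Glynn, P., S. Juneja. 2004. A large deviations perspective on ordinal optimization. In *Proceedings of the 2004 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Kaufmann, E., O. Cappé, A. Garivier. 2016. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17: 1-42.

Kuipers, L., H. Niederreiter. 1974. *Uniform Distribution of Sequences*. New York: Wiley.

Lang, S. 2002. *Algebra*, revised 3rd ed. New York: Springer.

Li, Y., S. Gao. 2022. Convergence rate analysis for optimal computing budget allocation algorithms. arXiv:2211.14722.

Marshall, N.F., S. Steinerberger. 2018. Triangles capturing many lattice points. *Mathematika* 64: 551-582.

Schmidt, W.M. 1970. Simultaneous approximation to algebraic numbers by rationals. *Acta Mathematica* 125: 189-201.

Shi, X., Y. Peng, B. Tuffin. 2024. Series expansion of probability of correct selection for improved finite budget allocation in ranking and selection. arXiv:2411.10695.
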